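# THE SHARP TIME-AVERAGED TAIL BOUND FOR RECURSIVE KERNEL FORECASTS WITHOUT MIXING OR STATIONARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $t=1,2,\dots$, let $X_t$ be an $\mathbb R^d$-valued state and $Y_t$ a real response. The recursive kernel regression estimate is known to be asymptotically normal under stationarity, strong mixing and bounds on joint densities. Here these requirements are dropped, and only conditional moment assumptions and a growth condition on $X_t$ are imposed on the process. The estimate is evaluated at the current state, randomly displaced by at most one bandwidth, and is centered at the corresponding average of the conditional means of the responses given the past. The probability that its standardized error exceeds $c\ge1$ in absolute value, averaged over the first $n$ forecasts, is shown to be asymptotically at most $c\,e^{(1-c^2)/2}$, uniformly over all such processes. The bound is attained. Thus the critical value $1.96$ becomes $3.04$, and no logarithmic factor arises. For a Hölder regression function of order at most 1, martingale difference errors and tight states, this yields confidence intervals whose length has the minimax order for independent data. The sharp bound is also found for a family of discounted recursions. For stationary processes with martingale difference errors, geometric discounting and undersmoothing restore asymptotic normality at a fixed time, without mixing or ergodicity.

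*AMS subject classifications.* Primary 62G08, 62M20; secondary 62G15, 60G40, 60G42.

*Key words and phrases.* Recursive kernel estimate, forecasting, nonstationary time series, square root boundary, asymptotic normality.

## 1. Introduction and statement of the problem

Suppose that a time series $\{Z_t\}$ is observed, and that a function $Y_t$ of $Z_{t+1}$ is to be predicted from $X_t=(Z_{t-k+1},\dots,Z_t)$. More generally, let $\{\mathcal F_t\}$ be a filtration, let $X_t\in\mathbb R^d$ be $\mathcal F_t$-measurable, and let $Y_t\in\mathbb R$ be $\mathcal F_{t+1}$-measurable. Set
$$m_t=E(Y_t\mid\mathcal F_t),\qquad \varepsilon_t=Y_t-m_t .$$
If the series is a homogeneous Markov chain of order $k$, then $m_t=m(X_t)$, where $m$ is the regression function. The problem is to attach a valid margin of error to the forecast of $m_t$ when nothing is known about the way the states evolve.

Given a kernel $K$ and bandwidths $b_t$, put
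$$w_t(x)=b_t^{-d}K\Big(\frac{x-X_t}{b_t}\Big),\qquad V_t(x)=\sum_{i\le t}w_i^2(x).$$
For a fixed $\gamma\ge1$, define
$$a_t(x)=\big[V_t^\gamma(x)-V_{t-1}^\gamma(x)\big]^{1/2},\qquad \hat m_t(x)=\frac{\sum_{i\le t}a_i(x)Y_i}{\sum_{i\le t}a_i(x)}. \tag{1.1}$$
The estimate is updated by means of three running sums. For $\gamma=1$ we have $a_t=w_t$, and $\hat m_t$ is the estimate studied by Roussas and Tran (1992). Larger values of $\gamma$ discount the older observations near $x$.

Roussas and Tran proved that, for $\gamma=1$, $\hat m_n(x)$ has the same normal limit as for independent data, provided the process is stationary and strongly mixing and satisfies certain density bounds. See also Robinson (1983) and Amiri (2012). They left two matters open. In their introduction they single out nonstationary series as a major further undertaking. In their Remark 3.1 they report a referee's suspicion that dependence leaves no trace only because the assumptions conceal a very weak form of it. Both matters lead to one question: how far can dependence move the law of the standardized error?

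Existing answers are of three kinds.

- Normal limits have been obtained under other structural assumptions, which stabilize the amount of data near $x$. See Laïb and Louani (2010) for a class of ergodic processes, Karlsen and Tjøstheim (2001) for null recurrent chains, and Wang and Phillips (2009) for integrated regressors.
- Self-normalized martingale inequalities need no such structure, but their critical values diverge, at least like $(\log\log n)^{1/2}$. See de la Peña, Klass and Lai (2004), Howard, Ramdas, McAuliffe and Sekhon (2021) and, for kernel regression, Delattre and Gaïffas (2011).
- Consistency and risk bounds for prediction at the current state are available without mixing, but they do not describe the law of the error. See Kulkarni and Posner (1995), Morvai, Yakowitz and Algoet (1997) and Han, Jana and Wu (2021).

This paper determines the exact worst case of the error probability, averaged over time. For $\gamma=1$ it is $c\,e^{(1-c^2)/2}$, whatever the kernel and the dimension. For $\gamma=2$ it is $e^{-c^2/2}$, and as $\gamma\to\infty$ it approaches the normal tail. The states may be nonstationary and may react to all previous errors. Time-averaged coverage is also the criterion of adaptive conformal prediction [Gibbs and Candès (2021)]. That method covers $Y_t$ and corrects itself from its observed misses, whereas a miss of $m_t$ is never observed.

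Several ideas in the proofs have classical sources. Space-time functions built from parabolic cylinder functions were used for sharp martingale inequalities by Davis (1976). The critical role of the square root boundary goes back to Breiman (1967) and Shepp (1967). The recurrence argument of Section 5 follows Morvai, Yakowitz and Algoet (1997), who used it to prove consistency.

Section 2 contains the assumptions and the results. Sections 3–5 prove Theorems 2.1–2.3. An auxiliary function is constructed in the Appendix, where Corollary 2.1 is also proved. The letter $C$ denotes constants that may change from line to line, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

## 2. Assumptions and statement of main results

**ASSUMPTION A.1.**

(i) $E(|\varepsilon_t|^p\mid\mathcal F_t)\le M$ for some $p\in(2,3]$ and $M<\infty$.

(ii) $E(\varepsilon_t^2\mid\mathcal F_t)=\sigma^2(X_t)$, where $\sigma$ is uniformly continuous on $\mathbb R^d$ and bounded away from $0$ and $\infty$.

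(iii) $P(\|X_t\|>t^\lambda)\le\pi_t$, where $\pi_t\to0$ and $0<\lambda<1/d-\theta$, with $\theta$ as in Assumption A.2(ii).

**ASSUMPTION A.2.**

(i) $K$ is a bounded, almost everywhere continuous probability density that vanishes outside the unit ball.

(ii) $b_t=t^{-\theta}$, with $0<\theta<1/d$.

(iii) The estimate is evaluated at $\xi_t=X_t+b_tU_t$, where $U_t$ is independent of $\mathcal F_t$ and has density $K^2/\int K^2$.

**ASSUMPTION A.3.** $m_t=m(X_t)$, where $|m(x)-m(y)|\le L\|x-y\|^\beta$ and $0<\beta\le1$.

Assumption A.1(iii) holds for every tight sequence of states, and hence for every stationary one. For $d=1$ and $\theta<1/2$, it also holds for a centered random walk with finite variance.

The centering and the standard error of $\hat m_t(x)$ are $\bar m_t(x)$ and $\sigma(x)s_t(x)$, where
$$\bar m_t(x)=\frac{\sum_{i\le t}a_i(x)m_i}{\sum_{i\le t}a_i(x)},\qquad s_t(x)=\frac{[\sum_{i\le t}a_i^2(x)]^{1/2}}{\sum_{i\le t}a_i(x)} .$$
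The standardized error of the forecast made at time $t$ is
$$T_t=\frac{\hat m_{t-1}(\xi_t)-\bar m_{t-1}(\xi_t)}{\sigma(\xi_t)\,s_{t-1}(\xi_t)}, \tag{2.1}$$
with $T_t=0$ when $V_{t-1}(\xi_t)=0$.

To describe the bound, let $h_\nu(z)=e^{z^2/4}D_\nu(z)$, where $D_\nu$ is the parabolic cylinder function. We use the following standard facts [Olver, Lozier, Boisvert and Clark (2010), Chapter 12]:
$$h_\nu''-zh_\nu'+\nu h_\nu=0,\qquad h_\nu'=\nu h_{\nu-1},\qquad h_\nu(z)\sim z^\nu\ \ (z\to\infty),\qquad h_\nu>0\ \text{ if }\nu\le0. \tag{2.2}$$
From now on $\nu=2/\gamma$ and $h=h_\nu$. Let $z_\gamma$ be the largest nonnegative zero of $h$, and let $z_\gamma=0$ if there is none. Define
$$H_\gamma(c)=\int_c^\infty h\phi\Big/\int_{z_\gamma}^\infty h\phi\quad(c\ge z_\gamma),\qquad H_\gamma(c)=1\quad(c<z_\gamma).$$
Since $h_2(z)=z^2-1$ and $h_1(z)=z$,
$$H_1(c)=c\,e^{(1-c^2)/2}\quad(c\ge1),\qquad H_2(c)=e^{-c^2/2}\quad(c\ge0).$$

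**THEOREM 2.1.** *Suppose Assumption A.2 holds. Then, for every $c>0$,*
$$\limsup_{n\to\infty}\ \sup\ \frac1n\sum_{t=1}^nP(|T_t|>c)\le H_\gamma(c),$$
*where the supremum is over all processes satisfying Assumption A.1 with given $p$, $M$, $\sigma$, $\lambda$ and $\{\pi_t\}$. If $\gamma\le2$, the equality in Assumption A.1(ii) may be weakened to $E(\varepsilon_t^2\mid\mathcal F_t)\le\sigma^2(X_t)$.*

**THEOREM 2.2.** *Suppose Assumption A.2 holds. For each $n$ there is a stationary, irreducible and aperiodic Markov chain $\{X_t\}$ on a finite subset of the unit ball, with $Y_t=\pm1$ a function of $X_{t+1}$, $m_t\equiv0$ and $\sigma\equiv1$, whose law $P_n$ satisfies*
$$\frac1n\sum_{t=1}^nP_n(|T_t|>c)\to H_\gamma(c)\qquad\text{for every }c>0.$$
*There is also a single nonstationary process satisfying Assumption A.1 for which the upper limit of these averages is $H_\gamma(c)$ for every $c>0$.*

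Under Assumption A.3, the bias is controlled by another recursively computable quantity,
$$B_t(x)=L\sum_{i\le t}a_i(x)(2b_i)^\beta\Big/\sum_{i\le t}a_i(x).$$
Let $I_t$ be the closed interval with center $\hat m_{t-1}(\xi_t)$ and half-length $c\,\sigma(\xi_t)s_{t-1}(\xi_t)+B_{t-1}(\xi_t)$. When $V_{t-1}(\xi_t)=0$, put $s_{t-1}(\xi_t)=B_{t-1}(\xi_t)=\infty$ and $I_t=\mathbb R$.

**COROLLARY 2.1.** *Under the assumptions of Theorem 2.1 and Assumption A.3,*
$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^nP\big(m(X_t)\in I_t\big)\ge1-H_\gamma(c).$$
*If, in addition, $\{X_t\}$ is tight and $\theta=1/(2\beta+d)$, then the length $|I_t|$ satisfies*
$$\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t=1}^nP\big(|I_t|>\Lambda t^{-\beta/(2\beta+d)}\big)=0. \tag{2.3}$$

Finally, consider geometric discounting, in the spirit of Révész (1977). Given a bandwidth $b=b(n)$ and a memory $k=k(n)>1$, let $J_t(x)=1\{\|x-X_t\|\le b\}$. Set $\check m_t=\check w_t/\check f_t$, with $0/0=0$, where $\check w_0=\check f_0=0$ and
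$$\check w_t=(1-J_t/k)\check w_{t-1}+J_tY_t,\qquad \check f_t=(1-J_t/k)\check f_{t-1}+J_t .$$

**THEOREM 2.3.** *Let $\{(X_t,Y_t)\}$ be strictly stationary and satisfy Assumptions A.1(i)–(ii) and A.3. Let $U$ be uniform on the unit ball and independent of the process. If $k\to\infty$, $k/(nb^d)\to0$ and $kb^{2\beta}\to0$, then*
$$(2k)^{1/2}\,\frac{\check m_{n-1}(X_n+bU)-m(X_n)}{\sigma(X_n)}\to_dN(0,1).$$
*The convergence is uniform over all such processes with given $p,M,\sigma,L,\beta$ and with the law of $X_1$ in a given tight family. A suitable $b$ exists whenever $k\to\infty$ and $k=o(n^{2\beta/(2\beta+d)})$.*

**REMARK 2.1.** We have $H_1(1.96)=0.473\ldots$, so the customary 95% interval can miss almost half of the time. The sharp 5% critical values, rounded upward, are $3.04$ for $\gamma=1$ and $2.45$ for $\gamma=2$. By (2.2), $\int_c^\infty h\phi=\phi(c)h_{\nu-1}(c)$. Also, $z_\gamma=0$ for $\gamma\ge2$, and $\phi h_{-1}=1-\Phi$. Hence $H_\gamma(c)\to2[1-\Phi(c)]$ as $\gamma\to\infty$. The function $H_1$ coincides with the minimum Bayes factor over centered normal priors of Edwards, Lindman and Savage (1963).

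**REMARK 2.2.** The average over time cannot be removed from Theorem 2.1. Take $\gamma=1$ and the uniform kernel. Let the process visit $N$ separate sites in turn, and then return at time $n$ to the site with the largest standardized error. Then $T_n$ behaves like the maximum of $N$ independent normal variables, and $N$ is arbitrary.

The random displacement, on the other hand, can be avoided. Replace $w_t$ by the uniform density on the dyadic cube containing $X_t$ whose side lies in $(b_t/2,b_t]$, and take $\xi_t$ uniform on this cube. The proof of Theorem 2.1 still applies, with the reciprocal volume of the cube in place of $t^{\theta d}$. Since the dyadic partitions are nested, $\hat m_{t-1}(\xi_t)=\hat m_{t-1}(X_t)$.

**REMARK 2.3.** For $\gamma\le2$, an upper bound on the conditional variance suffices. For example, one may take $\sigma\equiv1/2$ when $0\le Y_t\le1$. Since $H_\gamma$ is continuous, $\sigma(\xi_t)$ may also be replaced in the coverage statement by any estimate $\hat\sigma_t$ such that $n^{-1}\sum_{t\le n}P(\hat\sigma_t<(1-\delta)\sigma(\xi_t))\to0$ for each $\delta>0$. Prediction $s$ steps ahead is covered by treating each residue class of $t$ modulo $s$ separately.

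**REMARK 2.4.** Sharpness refers to the estimates (1.1); no optimality among all procedures is asserted. Also, the results do not contain those of Roussas and Tran (1992). Their mixing assumption permits centering at $E(Y_1\mid X_1=x)$ even when $m_t$ is not a function of $X_t$. In that case Theorem 2.1 concerns only the centering $\bar m_t$.

## 3. Proof of Theorem 2.1

There is nothing to prove for $c\le z_\gamma$. Fix $c>z_\gamma$, write $H=H_\gamma(c)$, and set
$$\mathcal AF(z)=F(z)+\tfrac\gamma2\big[F''(z)-zF'(z)\big].$$
By (2.2), $\mathcal Ah=0$. The following lemma is proved in Section A.1.

**LEMMA 3.1.** *There is an even, continuously differentiable function $F\ge0$, with bounded and piecewise continuous second derivative, such that $F=0$ on $[-z_\gamma,z_\gamma]$, $F\le Ch$ on $[z_\gamma,\infty)$, and*
$$\mathcal AF(z)=H\,1\{|z|>z_\gamma\}-1\{|z|>c\}\qquad\text{for }|z|\ne z_\gamma,\ c. \tag{3.1}$$
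*If $\gamma\le2$, then $F$ is convex.*

We first smooth $F$ and add a term that will absorb the remainders. For $0<\delta<1$, let $F_\delta=F*g$, where $g$ is a smooth even density on $[-\delta,\delta]$. Then
$$\mathcal AF_\delta(z)=(\mathcal AF)*g(z)-\tfrac\gamma2\int yF'(z-y)g(y)\,dy .$$
The integral is $O(\delta^2)$ uniformly in $z$, because $g$ is even and $F'$ is Lipschitz.

Let $Q(z)=(1+z^2)^{p/2}$. As $|z|\to\infty$, $\mathcal AQ/Q\to1-\gamma p/2<0$, so $\mathcal AQ\le C-\kappa Q$ for some $\kappa>0$. Hence $\Psi=F_\delta+\delta Q\ge0$ satisfies
$$\mathcal A\Psi(z)\le H+C_1\delta-1\{|z|>c+\delta\}-\kappa\delta Q(z), \tag{3.2}$$
where $C_1$ does not depend on $\delta$. Moreover, $\Psi''$ is Hölder continuous of order $p-2$ on $\mathbb R$, and $\Psi''\ge0$ if $\gamma\le2$. In the rest of this section, constants may depend on $\delta$, but all bounds are uniform over the class of processes.

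### 3.1. The increment at a fixed point

Fix $x$, and put $e_t=\varepsilon_t/\sigma(x)$ and
$$S_t=S_t(x)=V_t^{-\gamma/2}(x)\sum_{i\le t}a_i(x)e_i,$$
with $S_t=0$ if $V_t=0$. Then $T_t=S_{t-1}(\xi_t)$. Also $S_t^2\le\sum_{i\le t}e_i^2$, so all expectations below are finite. Set
$$\Delta_t=E\big[V_t\Psi(S_t)\mid\mathcal F_t\big]-V_{t-1}\Psi(S_{t-1}),$$
and let $r_t=w_t^2/V_t$, with $0/0=0$. We show that there are $\eta\in(0,1)$ and $t_0$, not depending on $x$, such that for $t>t_0$,
$$\Delta_t\le w_t^2\Big[H+C_1\delta-1\{|S_{t-1}|>c+\delta\}+C\,1\{r_t>\eta\}\Big]. \tag{3.3}$$

Both sides vanish if $w_t=0$, so assume $w_t>0$. Write $z=S_{t-1}$, $r=r_t$ and $\rho=1-(1-r)^\gamma$. These quantities are $\mathcal F_t$-measurable, and
$$S_t=(1-\rho)^{1/2}z+\rho^{1/2}e_t,\qquad \Delta_t=V_t\big\{E[\Psi(S_t)\mid\mathcal F_t]-(1-r)\Psi(z)\big\}. \tag{3.4}$$
Let $v=E(e_t^2\mid\mathcal F_t)$. Given $\mathcal F_t$, the difference $S_t-z$ has mean $-\rho z/2+O(\rho^2|z|)$, second moment $\rho v+O(\rho^2z^2)$, and absolute $p$th moment $O(\rho^{p/2}Q(z))$. Since $\rho=\gamma r+O(r^2)$ and $V_tr=w_t^2$, Taylor's formula gives
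$$\Delta_t=w_t^2\Big[\mathcal A\Psi(z)+\tfrac\gamma2(v-1)\Psi''(z)+O\big(r^{p/2-1}Q(z)\big)\Big].$$

Now $w_t>0$ implies $\|x-X_t\|\le b_t$. By Assumption A.1(ii), therefore, $(v-1)\Psi''(z)\le\omega_tQ(z)$ for a deterministic sequence $\omega_t\to0$. If $\gamma\le2$, this remains true under the weakened assumption, because $\Psi''\ge0$. For $t_0$ large and $\eta$ small, both remainders are thus absorbed by the last term of (3.2). This proves (3.3) when $r\le\eta$.

Suppose next that $r>\eta$, and put $y=(1-\rho)^{1/2}z$. Then
$$(1-r)\Psi(z)\ge\delta(1-r)|z|^p\ge\delta(1-\eta)^{1-\gamma p/2}|y|^p .$$
On the other hand, by Minkowski's inequality,
$$E[\Psi(S_t)\mid\mathcal F_t]\le C(1+y^2)+\delta(|y|+C)^p .$$
Because $(1-\eta)^{1-\gamma p/2}>1$ and $p>2$, the expression in braces in (3.4) is bounded above. Since $V_t\le w_t^2/\eta$, we obtain $\Delta_t\le Cw_t^2$. This completes the proof of (3.3).

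### 3.2. Integration over the state space

Let $K_2=\int K^2$, so that $\int w_t^2\,dx=K_2t^{\theta d}$. By Assumption A.2(iii), the conditional density of $\xi_t$ given $\mathcal F_t$ is $w_t^2/(K_2t^{\theta d})$. Hence
$$E\int w_t^2(x)\,1\{|S_{t-1}(x)|>c+\delta\}\,dx=K_2t^{\theta d}P(|T_t|>c+\delta).$$
Put $u_t=P(|T_t|>c+\delta)-H-C_1\delta$. Take expectations in (3.3), integrate over $x$, and sum over $t_0<t\le n$. The left side telescopes. Since $\Psi\ge0$ and $E\int V_{t_0}\Psi(S_{t_0})\,dx\le C$, we get
$$\Sigma_n:=\sum_{t\le n}t^{\theta d}u_t\le C+C\,E\int\sum_{t\le n}w_t^2\,1\{r_t>\eta\}\,dx. \tag{3.5}$$

If $t\le n$ and $r_t>\eta$, then $V_t\le Cn^{2\theta d}$. So, for each $x$, the sum inside the integral is at most $Cn^{2\theta d}$. The ball $\|x\|\le n^\lambda+1$ therefore contributes at most $Cn^{\lambda d+2\theta d}$. Its complement contributes at most $C\sum_{t\le n}t^{\theta d}\pi_t$. By Assumption A.1(iii), both bounds are $o(n^{1+\theta d})$.

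Thus $\Sigma_n\le o(n^{1+\theta d})$, and summation by parts yields
$$\sum_{t\le n}u_t=n^{-\theta d}\Sigma_n+\sum_{t<n}\big[t^{-\theta d}-(t+1)^{-\theta d}\big]\Sigma_t\le o(n).$$
Consequently, at any level $c'>c$, the upper limit in the theorem is at most $H_\gamma(c)+C_1\delta$ for all small $\delta$. Let $\delta\to0$, and then let $c\uparrow c'$. The continuity of $H_\gamma$ completes the proof. □

## 4. Proof of Theorem 2.2

The process will remain at a site as long as the standardized error there exceeds $z_\gamma$ in absolute value, and will then move to a new site. We first analyze this rule in continuous time.

### 4.1. A stopping rule for Brownian motion

Let $W$ be a standard Brownian motion, and put
$$\zeta_u=u^{-\gamma/2}W(u^\gamma),\qquad \tau=\inf\{u\ge1:|\zeta_u|\le z_\gamma\},\qquad\tau_R=\tau\wedge R.$$
We show that, for every $c>z_\gamma$,
$$G_R(c):=\frac1{E\tau_R}\,E\int_0^{\tau_R}1\{|\zeta_u|>c\}\,du\to H_\gamma(c)\qquad\text{as }R\to\infty. \tag{4.1}$$

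Let $F$ and $H$ be as in Lemma 3.1. By Itô's formula, $uF(\zeta_u)-\int_0^u\mathcal AF(\zeta_v)\,dv$ is a local martingale. It is a martingale with mean $0$, because $F'$ grows at most linearly and each $\zeta_u$ is standard normal. By (3.1), for $R\ge1$,
$$[H-G_R(c)]\,E\tau_R=E[\tau_RF(\zeta_{\tau_R})]+H\,P(|\zeta_1|\le z_\gamma). \tag{4.2}$$

Let $A=\{|\zeta_1|>z_\gamma\}$. On $A$, the process $\zeta$ keeps its sign between times $1$ and $\tau$. Since $\mathcal Ah=0$ and $h'$ grows at most linearly on $[0,\infty)$,
$$N_R=1_A\,\tau_R\,h(|\zeta_{\tau_R}|),\qquad R\ge1,$$
is a nonnegative martingale with positive mean. By Lemma 3.1, $0\le\tau_RF(\zeta_{\tau_R})\le CN_R$. So the right side of (4.2) is bounded in $R$, and (4.1) follows if $E\tau=\infty$.

Suppose instead that $E\tau<\infty$. By (2.2),
$$\sup_RN_R\le C\Big[\tau+\sup_{v\le\tau^\gamma}|W(v)|^{\nu}\Big].$$
The Burkholder–Davis–Gundy inequality bounds the mean of the last supremum by $CE(\tau^{\gamma})^{\nu/2}=CE\tau$. Hence $N_R\to1_A\tau h(z_\gamma)$ in $L^1$. This forces $h(z_\gamma)>0$, and so $z_\gamma=0$. The second term on the right of (4.2) then vanishes. The first tends to $E[\tau F(0)]=0$ by dominated convergence. Thus (4.1) holds in this case also.

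### 4.2. A regenerative process

Fix an integer $R\ge2$. Let $N=\lceil\log n\rceil$ and $k=\lceil nN^{-1/2}\rceil$, and choose $N$ sites, at least $1/N$ apart, in the ball of radius $1/2$.

The process consists of independent, identically distributed runs. During a run, $X_t$ stays at one uniformly chosen site, and the responses are independent fair signs $e_1,e_2,\dots$. Put $\zeta^{(0)}=0$ and
$$\zeta^{(j)}=j^{-\gamma/2}\sum_{l\le j}[l^\gamma-(l-1)^\gamma]^{1/2}e_l .$$
The run lasts until the first $j\ge k$ at which $\operatorname{sgn}(\zeta^{(k)})\zeta^{(j)}\le z_\gamma$ or $j=Rk$. With probability $1/2$ it is then prolonged by one step. Call its total length $\ell$, and take the stationary version of the process.

Let $A_t$ be the number of observations in the current run before time $t$, and let $\zeta^{(A_t)}$ be computed from them. For every event $D$ determined by the first $j$ signs of the run,
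$$P(A_t=j,\ D)=P(\ell>j,\ D)/E\ell. \tag{4.3}$$
By the invariance principle for independent summands, $u\mapsto(\lfloor ku\rfloor/k)^{\gamma/2}\zeta^{(\lfloor ku\rfloor)}$ converges weakly on $[0,R]$ to $W(u^\gamma)$. The stopping time and the occupation time are almost surely continuous functionals of the limit. Indeed, $\zeta_1$ has a continuous law, $\zeta$ crosses a level immediately after hitting it, and $\zeta$ spends zero time at $\pm c$. Therefore (4.3) gives
$$P(|\zeta^{(A_t)}|>c)\to G_R(c). \tag{4.4}$$

Next we show that, for each $\delta>0$,
$$T_t-\zeta^{(A_t)}\to0\quad\text{in probability, uniformly in }\delta n\le t\le n. \tag{4.5}$$
The probability that an earlier run meeting $[1,t]$ used the current site is at most $(n/k+1)/N\to0$. An observation $i<t$ at another site has positive weight at $\xi_t$ only if $2b_i\ge1/N$, that is, only if $i\le(2N)^{1/\theta}$. Outside an event of vanishing probability, the earlier runs thus contribute at most a power of $\log n$ to $V_{t-1}(\xi_t)$ and to $\sum_i a_i(\xi_t)|Y_i|$.

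Fix $U_t=u$, where $K(u)>0$ and $K$ is continuous at $u$. Almost every value of $U_t$ has these properties. Put $w=b_t^{-d}K(u)$, which grows like a power of $n$. Since $Rk=o(n)$, we have $w_i(\xi_t)=w(1+o(1))$ uniformly over the current run. If $i$ is the $l$th time of that run, it follows that
$$V_i(\xi_t)=lw^2(1+o(1)),\qquad a_i^2(\xi_t)=w^{2\gamma}[l^\gamma-(l-1)^\gamma](1+o(1)),$$
uniformly in $l$. Hence $T_t-\zeta^{(A_t)}$ equals $o(1)$ plus a linear combination of the signs of the current run, whose squared coefficients sum to $o(1)$.

These coefficients are determined by $u$, $t$, $A_t$ and the earlier runs. Given $A_t$, the earlier runs are independent of the current signs. By (4.3), the joint law of $A_t$ and these signs is at most $R+1$ times the law under which $A_t$ is uniform on $\{0,\dots,Rk\}$ and the signs are independent and fair. Chebyshev's inequality under the latter law proves (4.5).

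Combine (4.1), (4.4) and (4.5), and let $R=R(n)\to\infty$ slowly enough. Then
$$\liminf_{n\to\infty}\frac1n\sum_{t\le n}P(|T_t|>c)\ge H_\gamma(c) \tag{4.6}$$
for all rational $c>z_\gamma$. By monotonicity and the continuity of $H_\gamma$, (4.6) holds for all $c>0$.

### 4.3. Completion of the proof

Record the current site, the signs seen so far in the current run, whether the extra step is in progress, and $Y_{t-1}$. This record is a stationary finite Markov chain. It is irreducible on its support, because the runs regenerate, and it is aperiodic, because of the optional extra step.

Displace $X_t$ from its site by a small vector that encodes the record. Then $X_t$ is itself such a chain, and $Y_t$ is a function of $X_{t+1}$. For fixed $n$, as the displacements tend to $0$, all weights $w_i(\xi_t)$ converge almost surely to their former values, since $K$ is almost everywhere continuous. By Fatou's lemma, (4.6) persists for small enough displacements. Theorem 2.1 supplies the matching upper bound.

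For the last assertion, choose $n_1<n_2<\cdots$ with $n_{j-1}\le\log n_j$. On the times $n_{j-1}<t\le n_j$, use an independent copy of the process of Section 4.2 with $n=n_j$. The first $n_{j-1}$ observations contribute only another power of $\log n_j$ in the proof of (4.5). So (4.6) holds along $\{n_j\}$, and Theorem 2.1 again gives the reverse inequality. □

## 5. Proof of Theorem 2.3

To obtain uniformity, we let the process vary with $n$ within the stated class. Extend it to a two-sided stationary sequence. Let $\mu$ be the law of $X_1$, let $D_x$ be the ball with center $x$ and radius $b$, and let $v_b$ be its volume.

The point $\xi=X_n+bU$ has density $\mu(D_x)/v_b$. Given $\xi=x$, the process has law $P_x=P(\,\cdot\mid X_n\in D_x)$. Let
$$\cdots<\tau_{-1}<\tau_0=n<\tau_1<\cdots$$
be the times of the visits to $D_x$. We use two classical facts, neither of which needs ergodicity [Kac (1947); Petersen (1983), Chapter 2]. Under $P_x$, these times are finite, and the shift to the next visit preserves the law. The mean time between successive visits is at most $1/\mu(D_x)$.

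Put $e_j=\varepsilon_{\tau_j}/\sigma(x)$. Under $P_x$, the sequence $\{e_j\}$ is stationary. For $j\ge0$, the $\tau_j$ are stopping times, so $e_0,e_1,\dots$ are martingale differences. Their conditional $p$th moments are bounded, and their conditional variances are $1+o(1)$ uniformly, because $b\to0$. By stationarity, $(e_{-j},\dots,e_{-1})$ has the law of $(e_0,\dots,e_{j-1})$.

Let $N$ be the number of visits at times $1,\dots,n-1$, and let $q=1-1/k$. When $N\ge1$,
$$\check m_{n-1}(x)-m(X_n)=\frac{\sigma(x)}{k(1-q^N)}\sum_{j=1}^Nq^{j-1}e_{-j}+O(b^\beta). \tag{5.1}$$
Choose integers $J$ with $J/k\to\infty$ and $J/(nb^d)\to0$. By Markov's inequality, $P_x(N<J)\le J/[n\mu(D_x)]$. Hence, for every $R$,
$$P(N<J)\le P(\|\xi\|>R)+CR^dJ/(nb^d).$$
By tightness, $P(N<J)\to0$. In particular, $q^N\to0$ in probability.

A partial sum taken backward over a finite stretch is the difference of two forward partial sums. Doob's inequality on finite stretches, followed by monotone convergence, therefore gives
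$$E_x\sup_{l>J}\Big|\sum_{j=J+1}^lq^{j-1}e_{-j}\Big|^2\le C\sum_{j>J}q^{2(j-1)}=o(k).$$
So the random upper limit $N$ of the sum in (5.1) may be replaced by $J$.

Finally, $(2/k)^{1/2}\sum_{j\le J}q^{j-1}e_{-j}$ has the law of the martingale sum
$$(2/k)^{1/2}\sum_{i=0}^{J-1}q^{J-1-i}e_i .$$
The conditional variances of its terms sum to $1+o(1)$, and their absolute $p$th moments sum to $O(k^{1-p/2})\to0$. These two properties imply convergence to $N(0,1)$ [Hall and Heyde (1980), Corollary 3.1]. They hold along every sequence of points $x$, so the convergence is uniform in $x$. Since $kb^{2\beta}\to0$ and $\sigma(\xi)/\sigma(X_n)\to1$, the asserted limit follows from (5.1).

If $k=o(n^{2\beta/(2\beta+d)})$, the choice $b=n^{-1/(2\beta+d)}$ satisfies both conditions on $b$. □

## APPENDIX

### A.1. Proof of Lemma 3.1

The function $h$ is positive on $(z_\gamma,\infty)$. On this interval define
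$$g(z)=\int_{z_\gamma}^z\big[H-1\{y>c\}\big]h(y)\phi(y)\,dy,\qquad u(z)=\nu\int_{z_\gamma}^z\frac{g}{h^2\phi},\qquad F=hu .$$
If $h(z_\gamma)=0$, this zero is simple and $g$ has a double zero there. So $u$ is smooth up to $z_\gamma$ in every case, and $F(z_\gamma)=F'(z_\gamma)=0$. Set $F=0$ on $[0,z_\gamma]$ and extend it evenly.

Since $\mathcal Ah=0$, on $(z_\gamma,\infty)\setminus\{c\}$ we have
$$\mathcal A(hu)=\frac{(h^2\phi u')'}{\nu h\phi}=H-1\{z>c\}.$$
This proves (3.1).

Clearly $g\ge0$ on $[z_\gamma,c]$. For $z>c$, the definition of $H$ and the identity $(\phi h')'=-\nu\phi h$ give
$$g(z)=(1-H)\int_z^\infty h\phi=(1-H)\phi(z)h'(z)/\nu\ge0 .$$
Thus $u$ is nondecreasing, and $u'=(1-H)h'/h^2$ for $z>c$. Since $h\to\infty$, $u$ has a finite limit $u_\infty$, and
$$F=u_\infty h-(1-H)\qquad\text{on }(c,\infty). \tag{A.1.1}$$
It follows that $0\le F\le u_\infty h$ on $[z_\gamma,\infty)$. Also, $F''$ is bounded, because $h''=\nu(\nu-1)h_{\nu-2}$ and $\nu\le2$.

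Now let $\gamma\le2$, so that $1\le\nu\le2$. By (2.2) and (A.1.1), $F''\ge0$ on $(c,\infty)$. On $(z_\gamma,c)$ we have $F''-zF'+\nu F=\nu H$. Evaluating and differentiating this equation shows that $G=F''$ satisfies
$$G(z_\gamma+)=\nu H>0,\qquad G'(z_\gamma+)=z_\gamma\nu H\ge0,\qquad(\phi G')'=(2-\nu)\phi G .$$
Hence $G$ is nondecreasing as long as it is positive, and so it is positive throughout $(z_\gamma,c)$. Since $F'$ is continuous, $F$ is convex. □

### A.2. Proof of Corollary 2.1

If $i<t$ and $a_i(\xi_t)>0$, then $\|X_i-X_t\|\le b_i+b_t\le2b_i$. Therefore
$$|\bar m_{t-1}(\xi_t)-m(X_t)|\le B_{t-1}(\xi_t),$$
and the coverage statement follows from Theorem 2.1.

To prove (2.3), fix $\delta>0$ and a ball $D$, of volume $|D|$, with $P(\xi_t\notin D)\le\delta$ for all $t$. Let $\bar w=b_n^{-d}\sup K$, so that $w_t\le\bar w=o(n)$ for $t\le n$. We shall use twice the fact that, for numbers $0\le y_t\le\bar y$ and $v\ge0$,
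$$\sum_{t\le n}y_t\,1\Big\{\sum_{i<t}y_i\le v\Big\}\le v+\bar y. \tag{A.2.1}$$

Consider the bias first. The ratio $a_i^2/w_i^2$ is the slope of the chord of $v^\gamma$ over $[V_{i-1},V_i]$. It is therefore nondecreasing over the indices with $w_i>0$, while $b_i$ decreases. Chebyshev's sum inequality gives, for $t\le n$,
$$B_{t-1}(x)\le C\,\Gamma(x)\Big/\sum_{i<t}w_i(x),\qquad\text{where }\Gamma(x)=\sum_{i\le n}w_i(x)b_i^\beta .$$
Here $\int\Gamma\,dx=\sum_{i\le n}b_i^\beta\le Cnb_n^\beta$. The conditional density of $\xi_t$ is at most $Cw_t$. Express the probabilities below as integrals against this density, and apply (A.2.1) pathwise with $y_t=w_t(x)$. This yields
$$\sum_{t\le n}P\big(\xi_t\in D,\ B_{t-1}(\xi_t)>\Lambda b_n^\beta\big)\le Cn/\Lambda+C|D|\bar w. \tag{A.2.2}$$

Consider next the standard error. For $i\le t\le n$ we have $a_i^2\le\gamma V_t^{\gamma-1}\bar w^2$, and also $V_t^\gamma\le\max_{i\le t}a_i\sum_{i\le t}a_i$. Hence $s_t^2\le\gamma\bar w^2/V_t$. Since $b_n^{-2\beta}=nb_n^d$, the inequality $s_{t-1}>\Lambda b_n^\beta$ implies $V_{t-1}\le Cnb_n^{-d}/\Lambda^2$. For $t\ge\delta n$, the conditional density of $\xi_t$ is at most $C\delta^{-\theta d}b_n^dw_t^2$. Applying (A.2.1) with $y_t=w_t^2(x)$, we obtain
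$$\sum_{\delta n\le t\le n}P\big(\xi_t\in D,\ s_{t-1}(\xi_t)>\Lambda b_n^\beta\big)\le C\delta^{-\theta d}|D|\big(n/\Lambda^2+\bar w\big). \tag{A.2.3}$$

The function $\sigma$ is bounded, and $b_n^\beta\le t^{-\beta/(2\beta+d)}$ for $t\le n$. Divide (A.2.2) and (A.2.3) by $n$. Letting $n\to\infty$, then $\Lambda\to\infty$, and finally $\delta\to0$ gives (2.3). □
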